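# Lee–Yang Zeros and the Stability of Multi-Agent Learning in Investment Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in multi-agent learning is how much exploration is needed for a steady state to be stable. Exact answers are rare for games with many players and continuous strategies. This paper gives one for Boltzmann $Q$-learning in investment games, where $N$ agents with a common cost function and a common temperature receive prizes according to the ranks of their investments. The steady state is unique, and its stability spectrum is given by the zeros of a single entire function that depends only on the prizes. This yields an exact critical temperature. Above it the steady state is locally stable, and below it generic trajectories fail to converge. The critical temperature vanishes precisely when all the zeros are imaginary, as in the Lee–Yang theorem. For identical prizes, we prove that this happens if and only if exactly half of the agents win. We also show that the critical temperature is always less than $1/2\pi$ times the range of the prizes, and that this constant is optimal.

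## I. Introduction

Agents that learn at the same time change each other's environment, so their strategies need not settle even when the game has a single equilibrium. For $Q$-learning with Boltzmann exploration, the joint adaptation is described by replicator equations with an entropic term [1, 2]. The weight of that term is a temperature $T$. A high temperature stabilizes learning, and one would like to know how far it can be lowered.

Galstyan [3] extended these equations to continuous strategies. One of his examples is an investment game, in which two firms pay for their investments and the larger investor takes the market. He observed that the uniform strategy is a steady state at every temperature. We ask whether this steady state is stable, and how the answer changes when $N$ firms compete for several markets. In other words, which ways of rewarding rank allow stable learning with arbitrarily little exploration?

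We answer this for every prize schedule, assuming that the agents share one cost function, temperature and learning rate. After a change of variables, every such game has the property noticed in [3]: the uniform strategy is a steady state. The cost then disappears from the dynamics, and stability is decided by the zeros of

$$Z(z)=\int_0^1 e^{zG(s)}\,ds, \tag{1}$$

where $G(s)$ is the expected prize of an agent who outinvests each rival independently with probability $s$. These zeros give the critical temperature $T_c$ for local stability, and $T_c=0$ exactly when they all lie on the imaginary axis.

Our main application concerns $k$ identical prizes, with $1\le k<N$. If $k<N/2$, differences between the agents grow at low temperature. If $k>N/2$, a collective oscillation grows instead. If $k=N/2$, the steady state is locally stable at every temperature. For general prizes with range $\Delta$ we prove the sharp bound $T_c<\Delta/2\pi$, which is approached by large contests in which about 96% of the agents win.

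Section II reviews earlier work. Section III introduces the model, solves for the steady state and derives $T_c$. Section IV treats several families of games, and Section V concludes. The zeros for identical prizes are located in the Appendix.

## II. Background and Related Work

Investment games are known in economics as all-pay auctions, and their Nash equilibria are well understood [4]. The steady states of $Q$-learning are logit equilibria. Anderson, Goeree and Holt [5] established symmetry and uniqueness of the logit equilibrium for the all-pay auction with identical players and for related games. Our steady state calculation adapts theirs.

For finite games, $Q$-learning converges at every positive temperature in weighted zero-sum polymatrix games [6] and weighted monotone games [7]. In an arbitrary finite game it converges when $T>\delta(N-1)$, where $\delta$ bounds the influence of one agent on another's reward [7]. For identical unit prizes this requires $T>N-1$. Compte [8] studies thresholds for iterated logit responses, with numerical results for all-pay auctions under restricted bidding strategies.

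Closest to our work is the literature on price dispersion, where payoffs also depend on rank. Hopkins and Seymour [9] and Lahkar [10] obtained instability results using definiteness of a payoff quadratic form, and price cycles have been observed in experiments [11]. In our setting the corresponding form is $-\frac12\int G''\phi^2\,ds$, where $\phi$ perturbs the common distribution function. For $k$ identical prizes with $1<k<N-1$ it is indefinite, so this test is inconclusive. We compute the whole spectrum instead. We know of no earlier exact threshold for general prizes, or of a result singling out $k=N/2$.

Laplace transforms with only imaginary zeros arise in the Lee–Yang theorem [12] and in work on the Riemann hypothesis [13]. The convexity argument in the Appendix follows Pólya's method [14]. The comparison of tails used there is in the tradition of mode–median–mean inequalities [15].

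## III. Model

Each of $N\ge2$ agents chooses an investment $x\in[0,1]$ and pays $c(x)$, where $c$ is continuous. Put $n=N-1$. An agent who outinvests exactly $m$ rivals receives $w_m$, where

$$w_0\le w_1\le\dots\le w_n,\qquad \Delta=w_n-w_0>0 .$$

Ties have probability zero. The game of [3] has $N=2$, $w=(0,1)$ and $c(x)=x$.

Let $p_i$ and $F_i$ be the density and distribution function of agent $i$. The average reward is

$$r_i(x)=H\big(F_{-i}(x)\big)-c(x),$$

where $H(s_1,\dots,s_n)$ is the expected prize when the rivals are beaten independently with probabilities $s_1,\dots,s_n$. The polynomial $H$ is symmetric, and it is affine and nondecreasing in each variable. Hence $h_{ij}=\partial H(F_{-i})/\partial F_j$ depends only on the other $N-2$ agents, and $h_{ij}=h_{ji}\ge0$. On the diagonal,

$$G(s)=H(s,\dots,s)=\sum_{m=0}^n w_m\binom nm s^m(1-s)^{n-m},\qquad \partial_jH(s,\dots,s)=\frac{G'(s)}{n}, \tag{2}$$

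and $G'>0$ on $(0,1)$.

Let $\beta=1/T\in(0,\infty)$, and measure time in units of the inverse learning rate. The dynamics of [3] is then

$$\partial_tQ_i=r_i-Q_i,\qquad p_i(x)=\frac{e^{\beta Q_i(x)}}{\int_0^1e^{\beta Q_i}} . \tag{3}$$

This is a smooth, globally Lipschitz vector field on $C[0,1]^N$ with the supremum norm, so it generates a flow of diffeomorphisms.

We will use the following observation twice. Since the rewards are bounded, the $Q_i$ and the $p_i$ stay bounded along each forward trajectory. If the strategies converge weakly, the $F_i$ therefore converge uniformly. So do the $r_i$, and by Equation 3 so do the $Q_i$. The limit is then a steady state.

### A. Steady State Solution

At a steady state $Q_i=r_i$. Fix $i\ne j$ and put $D=F_i-F_j$. Since $r_i-r_j=-h_{ij}D$, there is a constant $C$ such that

$$D'=p_j\big(e^{C-\beta h_{ij}D}-1\big),\qquad D(0)=D(1)=0 .$$

If $C\neq0$, then $D'$ has the sign of $C$ at every zero of $D$, so $D$ cannot have two zeros. Thus $C=0$, and Gronwall's inequality gives $D\equiv0$.

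The common distribution function $F_*$ satisfies the separable equation $F_*'\propto e^{\beta(G(F_*)-c)}$. Consequently there is exactly one steady state, given by

$$\frac{\int_0^{F_*(x)}e^{-\beta G}}{\int_0^1e^{-\beta G}}=\frac{\int_0^xe^{-\beta c}}{\int_0^1e^{-\beta c}},\qquad Q_*=G(F_*)-c . \tag{4}$$

Now label each investment by its quantile $s=F_*(x)$, and set $u_i(s)=Q_i(x)-Q_*(x)$. Equation 3 becomes

$$\partial_tu_i=H\big(U_{-i}(s)\big)-G(s)-u_i,\qquad U_j(s)=\frac{\int_0^se^{\beta u_j}}{\int_0^1e^{\beta u_j}} . \tag{5}$$

This is Equation 3 for the cost $c=G$, whose steady state is uniform at every temperature. Thus, at a given temperature, the full nonlinear flows for all cost functions are conjugate.

### B. Stability of the Steady State

Linearizing Equation 5 at $u=0$ gives $\partial_tu=(\beta K-1)u$, where

$$(Ku)_i=\frac1n\sum_{j\ne i}Lu_j,\qquad (Lv)(s)=G'(s)\int_0^s(v-\bar v),\qquad \bar v=\int_0^1v .$$

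Every perturbation is the sum of a *collective* part, with $u_1=\dots=u_N$, and a *relative* part, with $\sum_iu_i=0$. The operator $K$ acts as $L$ on the first and as $-L/n$ on the second. Since $L$ is compact, its nonzero spectrum consists of eigenvalues.

Write such an eigenvalue as $-1/z$, with eigenfunction $v$, and put $\phi(s)=\int_0^s(v-\bar v)$. Then $v=-zG'\phi$, so $\phi'+zG'\phi=-\bar v$. As $\phi(0)=0$,

$$\phi(s)=-\bar v\,e^{-zG(s)}\int_0^se^{zG}. \tag{6}$$

We must have $\bar v\ne0$, since otherwise $v=0$. The condition $\phi(1)=0$ therefore says that $Z(z)=0$. Conversely, suppose $Z(z)=0$ and define $\phi$ by Equation 6 with $\bar v=1$. Then $v=1+\phi'$ has mean one and satisfies $Lv=-v/z$.

Apart from the point $-1$, the spectrum of the linearized dynamics thus consists of

$$-1-\frac{\beta}{z}\quad\text{(collective)},\qquad -1+\frac{\beta}{nz}\quad\text{(relative)}, \tag{7}$$

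where $z$ runs over the zeros of $Z$. Zeros exist: otherwise Hadamard's factorization theorem would give $Z=e^{\mu z}$, and $G$ would be constant. No zero is real, so all these modes oscillate. Define

$$T_c=\max_{Z(z)=0}\ \max\Big\{-\operatorname{Re}\frac1z,\ \ \frac1{N-1}\operatorname{Re}\frac1z\Big\}\ \ge 0. \tag{8}$$

The maximum is attained because the zeros have no finite accumulation point.

> *For $T>T_c$ the steady state is locally exponentially stable. For $0<T<T_c$ it is unstable, and the initial $Q$-functions whose strategies converge, even weakly, form a meagre subset of $C[0,1]^N$.*

Stability and instability follow from Equation 7 by the principle of linearized stability. For the last assertion, let $\Phi$ be the time-one map of Equation 5, with derivative $A=e^{\beta K-1}$ at zero. Choose $\theta>1$ below the spectral radius of $A$, with no spectrum on the circle of radius $\theta$. Split the space spectrally as $E_+\oplus E_-$, with $E_+\neq0$. In a suitable equivalent norm $\max(|u_+|,|u_-|)$ and for some $\varepsilon>0$, the map $A$ expands $E_+$ by at least $\theta+\varepsilon$ and has norm at most $\theta-\varepsilon$ on $E_-$.

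Take a closed ball about zero on which $\Phi-A$ is $\varepsilon$-Lipschitz, and let $S$ be the closed set of points whose forward orbits stay in it. If the difference $d$ of two such orbits satisfies $|d_+|\ge|d_-|$, this inequality persists and $|d_+|$ grows by a factor of at least $\theta$ at each step. So no two points of $S$ differ by a nonzero element of $E_+$, and $S$ is nowhere dense. Every convergent trajectory tends to the unique steady state, and hence starts in the meagre set $\bigcup_{m\ge0}\Phi^{-m}(S)$.

Equation 8 answers our main question.

> *The steady state is locally stable at every positive temperature if and only if $Z$ has the Lee–Yang property, that is, all its zeros are purely imaginary. This requires $w_m+w_{n-m}$ to be independent of $m$.*

To see the second claim, pair the conjugate zeros in the Hadamard product to get $Z(z)=e^{\mu z}\prod_j(1+z^2/\omega_j^2)$. The distribution with quantile function $G$ is then symmetric about $\mu$, so $G(s)+G(1-s)=2\mu$. Now compare coefficients in Equation 2.

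Next we bound $T_c$. Let $z=\sigma+i\omega$ and $\bar w=(w_0+w_n)/2$. If $|\omega|\le\pi/\Delta$, then

$$\operatorname{Re}\big[e^{-i\omega\bar w}Z(z)\big]=\int_0^1e^{\sigma G}\cos\big(\omega(G-\bar w)\big)\,ds>0 .$$

Every zero therefore has $|\omega|>\pi/\Delta$. Since $|\operatorname{Re}(1/z)|\le1/(2|\omega|)$, we obtain for all $N$ and all prizes

$$T_c<\frac{\Delta}{2\pi}. \tag{9}$$

Section IV C shows that the constant is optimal.

A larger constant gives a global statement: *if $T>3\Delta$, every trajectory converges to the steady state, whatever the value of $N$.* Put $v_i=\partial_tQ_i$ and $E=\sum_i\int|v_i|\,dF_i$. Since $r_i+c$ takes values in $[w_0,w_n]$, Equation 3 gives $|v_i|\le\Delta+O(e^{-t})$. Moreover,

$$\partial_tp_i=\beta p_i\Big(v_i-\int v_i\,dF_i\Big),\qquad |\partial_tF_j|\le\beta\int|v_j|\,dF_j,\qquad \partial_tv_i=\sum_{j\ne i}h_{ij}\,\partial_tF_j-v_i .$$

The symmetry of $h_{ij}$ gives $\sum_{i\ne j}\int h_{ij}\,dF_i=\int dH(F_{-j})=\Delta$. Hence, for almost every $t$,

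$$\dot E\le\big(3\beta\Delta-1+O(e^{-t})\big)E .$$

So $E$ decays exponentially, and the $F_i$ converge uniformly.

## IV. Examples

### A. The Two-Firm Game

For the game of [3] we have $Z(z)=(e^z-1)/z$, with zeros $2\pi ij$ for integers $j\ne0$. Thus $T_c=0$, as one expects for a game that is strategically zero-sum.

The spectrum also governs the discrete update $Q\mapsto Q+\alpha(r-Q)$ with $0<\alpha\le1$. Its multipliers are $1-\alpha$ and $1-\alpha+i\alpha\beta/(2\pi j)$. They all lie inside the unit circle exactly when

$$\alpha<\frac{8\pi^2}{4\pi^2+\beta^2}.$$

For this game, the inequality quantifies the remark in [3] that simulations at larger $\beta$ need smaller learning rates.

### B. Identical Prizes

Suppose the $k$ largest investors each win a market of unit value, where $1\le k<N$. Then $G$ is the distribution function of the beta law with parameters $(N-k,k)$. We prove the following in the Appendix.

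> *All zeros of $Z$ satisfy $\operatorname{Re}z>0$ if $k<N/2$, satisfy $\operatorname{Re}z=0$ if $k=N/2$, and satisfy $\operatorname{Re}z<0$ if $k>N/2$. Consequently, the steady state is locally stable at every positive temperature if and only if $N=2k$.*

By Equation 7, only collective modes can grow when winners are a majority, and only relative modes can grow when they are a minority. In the minority case, an analysis that gives all agents the same strategy finds local stability at every temperature and misses the instability.

Replacing $k$ by $N-k$ replaces $G(s)$ by $1-G(1-s)$, and $Z(z)$ by $e^zZ(-z)$. Writing $T_c(N,k)$ for the critical temperature, we obtain the exact duality

$$T_c(N,N-k)=(N-1)\,T_c(N,k),\qquad k<N/2 . \tag{10}$$

For a single market, $G(s)=s^n$ and

$$Z(z)=\sum_{j\ge0}\frac{z^j}{j!\,(nj+1)}=1+\frac1n\int_0^1(e^{zy}-1)\,y^{1/n-1}\,dy .$$

The series gives $|Z-1|\le(e^{|z|}-1)/n$, so every zero has $|z|\ge\ln N$. For $n\ge3$, let $\sigma_n>1$ solve $e^{\sigma_n}=n\sigma_n$, so that $\sigma_n\sim\ln N$, and put $z=\sigma_n+\zeta$ with $\zeta$ bounded. The range $y<1/2$ contributes $O(\sigma_ne^{\sigma_n/2}/n)=o(1)$. On the remaining range, the substitution $y=1-\tau/\sigma_n$ and dominated convergence give

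$$Z(\sigma_n+\zeta)\to1+e^\zeta$$

locally uniformly. By Hurwitz's theorem there is a zero at $\sigma_n+i\pi+o(1)$. Therefore, as $N\to\infty$,

$$T_c(N,1)\sim\frac1{N\ln N},\qquad T_c(N,N-1)\sim\frac1{\ln N}. \tag{11}$$

### C. Large Contests

Let $\nu_N$ be the empirical distribution of the $N$ prizes. Assume that $\nu_N\to\nu$ weakly and that $\sup_N\int e^{a|w|}d\nu_N<\infty$ for every $a>0$. Put $Z_\nu(z)=\int e^{zw}d\nu$. We claim that

$$\lim_{N\to\infty}T_c=\sup\Big(\{0\}\cup\{-\operatorname{Re}(1/z):Z_\nu(z)=0\}\Big). \tag{12}$$

Let $X$ be uniform on $[0,1]$, and given $X$, let $B$ be binomial with parameters $(n,X)$. Then $B$ is uniform on $\{0,\dots,n\}$, so $w_B$ has law $\nu_N$, and $G(X)=\mathbb E[w_B\mid X]$. Let $q$ be the quantile function of $\nu$. The quantile functions of $\nu_N$ converge to $q$ at its continuity points, and $B/n-X\to0$ in probability. Hence $w_B-q(X)\to0$ in probability, and in $L^1$ by uniform integrability. It follows that $G(X)\to q(X)$ in $L^1$.

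Jensen's inequality bounds the exponential moments of $G(X)$ uniformly in $N$, so $Z\to Z_\nu$ locally uniformly. By Hurwitz's theorem the zeros converge on bounded sets and stay away from the origin. In Equation 8 the relative modes thus contribute $O(1/N)$, and zeros with $|z|>R$ contribute at most $1/R$. This proves Equation 12.

For identical prizes with $k/N\to\rho\in(0,1)$ we have $Z_\nu=1-\rho+\rho e^z$. Its zeros are $\ln\frac{1-\rho}{\rho}+i\pi(2j+1)$. With $\ell=|\ln\frac{\rho}{1-\rho}|$, Equations 10 and 12 give

$$T_c\to\frac{\ell}{\ell^2+\pi^2}\quad(\rho>\tfrac12),\qquad\quad N\,T_c\to\frac{\ell}{\ell^2+\pi^2}\quad(\rho<\tfrac12). \tag{13}$$

The first limit equals $1/2\pi$ at $\rho=e^\pi/(1+e^\pi)\approx0.959$. So *the constant in Equation 9 cannot be improved.*

Equation 12 also shows that symmetric prizes do not guarantee $T_c=0$. Give $+1$ to the top eighth of the agents, $-1$ to the bottom eighth, and nothing to the rest. Then $Z_\nu=(3+\cosh z)/4$ has zeros in the open left half-plane.

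A simple test covering all large contests should not be expected. Riemann's $\xi$-function satisfies $\xi(\frac12+z)/\xi(\frac12)=Z_\nu(z)$ for an even probability law $\nu$ with a positive, doubly exponentially decaying density [13]. The prizes $w_m=q\big(\frac{m+1}{N+1}\big)$ meet our assumptions, as one sees by comparing the sums of the monotone functions $e^{\pm aq}$ with their integrals. For this sequence of games, $T_c\to0$ is equivalent to the Riemann hypothesis.

### D. Unequal Costs

The assumption of a common cost cannot be dropped. *Unless the prizes are equally spaced, there are increasing individual costs $c_i$ and a temperature $T>0$ for which some steady state is unstable.*

Choose $m$ with $w_m+w_{m+2}\ne2w_{m+1}$. By Section III B, the three-agent game with these prizes has $T_c>0$. Let three agents play uniformly on $[\frac13,\frac23]$. Let $m$ others play uniformly on disjoint intervals below it, and the rest on disjoint intervals above it. Approximate these strategies in $L^1$ by smooth positive densities $p_i$ that are constant near $0$ and $1$. They form a steady state for the costs $c_i=H(F_{-i})-T\ln p_i$, which are increasing for small $T$.

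The linearization is $\beta K_p-1$, where $K_p$ does not depend on $T$. In each agent's own quantile coordinate, its $(i,j)$ block for $j\ne i$ has kernel

$$h_{ij}(x)\big[\mathbf 1\{s'<F_j(x)\}-F_j(x)\big],\qquad x=F_i^{-1}(s).$$

As the approximation improves, these bounded kernels converge almost everywhere to those of the three-agent operator $K$, padded with zeros. The operators therefore converge in Hilbert–Schmidt norm, so an eigenvalue with positive real part persists. Its eigenfunction is continuous because $K_p$ maps $L^2$ into continuous functions. Fixing such an approximation and taking $T$ small proves the claim.

## V. Conclusion

For investment games with a common cost, the local stability of Boltzmann $Q$-learning is determined by the zeros of one entire function of the prizes. Stability at all temperatures is the Lee–Yang property. With identical prizes it holds exactly when there are as many winners as losers.

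Several questions remain. We have not decided whether the steady state attracts all trajectories when $T_c<T\le3\Delta$. Below $T_c$ we have shown that generic trajectories do not converge, but have not identified their limit sets. Finally, our results concern the averaged dynamics of Equation 3, and it would be useful to extend them to agents who learn from sampled rewards.

## Appendix

Here we locate the zeros of $Z$ for $k$ identical prizes. By the reflection used for Equation 10, we may assume $k\ge N/2$. Put $a=N-k$ and $b=k$, so that $1\le a\le b$ and

$$g(s)=G'(s)\propto s^{a-1}(1-s)^{b-1}.$$

With $f(t)=(G^{-1})'\big(\frac{1+t}2\big)$, a change of variables gives

$$Z(2z)=\tfrac12e^{z}\hat f(z),\qquad \hat f(z)=\int_{-1}^1e^{zt}f(t)\,dt .$$

**1. A criterion for the absence of zeros.** Let $f$ be any positive, integrable $C^2$ function on $(-1,1)$ with

$$f'(0)\ge0,\qquad f''(t)\ge f''(-t)\ge0\quad(0\le t<1). \tag{14}$$

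We claim that $\hat f$ has no zeros with $\operatorname{Re}z>0$, and none with $\operatorname{Re}z=0$ if $f'(0)>0$.

Let $z=\sigma+i\omega$ be such a point. We may take $\omega>0$. By Equation 14, the even and odd parts $f_e,f_o$ of $f$ are nonnegative, nondecreasing and convex on $[0,1)$. Sums and products preserve these properties. They therefore hold for the even and odd parts of $e^{\sigma t}f$,

$$\tilde f_e=f_e\cosh\sigma t+f_o\sinh\sigma t,\qquad \tilde f_o=f_e\sinh\sigma t+f_o\cosh\sigma t .$$

Thus $\tilde f_e-f(0)$ and $\tilde f_o$ are nonnegative mixtures of the ramps $(t-\tau)_+$, $0\le\tau<1$. The second mixture is nonzero, since $\tilde f_o'(0)=\sigma f(0)+f'(0)>0$.

For a single ramp, with $\vartheta=\omega(1-\tau)>0$,

$$\int_0^1(t-\tau)_+e^{i\omega t}dt=\frac{e^{i\omega}}{\omega^2}\big[(1-\cos\vartheta)-i(\vartheta-\sin\vartheta)\big].$$

We integrate over the mixtures, which is legitimate because $f$ is integrable, and add the term $f(0)\sin\omega/\omega$ coming from the constant. This gives

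$$\tfrac12\operatorname{Re}\hat f(z)=\int_0^1\tilde f_e\cos\omega t\,dt=A_1\sin\omega+B_1\cos\omega,$$

$$\tfrac12\operatorname{Im}\hat f(z)=\int_0^1\tilde f_o\sin\omega t\,dt=B_2\sin\omega-A_2\cos\omega,$$

with $A_1,A_2>0$ and $B_1,B_2\ge0$. The determinant $-A_1A_2-B_1B_2$ is nonzero, so the two expressions cannot both vanish. This proves the claim.

**2. Reduction to a comparison of tails.** Put $P=s(1-s)$ and

$$\psi=-\frac{g'}g=\frac{b-1}{1-s}-\frac{a-1}{s}.$$

At the point $y=G(s)$, differentiation gives

$$(G^{-1})''=\frac{\psi}{g^2},\qquad (G^{-1})'''=\frac{\psi'+2\psi^2}{g^3}=\frac{M}{W^3}, \tag{15}$$

where

$$W=gP^{2/3}\propto s^{a-1/3}(1-s)^{b-1/3},$$

$$M=(b-1)s^2+(a-1)(1-s)^2+2\big[(b-1)s-(a-1)(1-s)\big]^2\ge0 .$$

Hence $f$ is convex. If $a=b$, then $f$ is even and Equation 14 holds. The even function $\hat f$ has no zeros with $\operatorname{Re}z>0$, so all its zeros are imaginary. This settles $k=N/2$.

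Now let $a<b$. The quadratic $M$ has its minimum at $s_0=(a-1)/(N-2)$, and $\psi>0$ to the right of $s_0$. The function $W$ increases up to

$$m=\frac{a-1/3}{N-2/3}$$

and decreases afterwards, and $s_0<m<\frac12$. The point $m$ is Kerman's approximation to the median of the beta law [16]. We will show that

$$s_-\le s_+,\quad G(s_-)=1-G(s_+)\quad\Longrightarrow\quad s_-+s_+>2m,\quad W(s_+)\le W(s_-). \tag{16}$$

The first conclusion gives $M(s_+)\ge M(s_-)$. Together with the second and Equation 15, it yields $f''(t)\ge f''(-t)$ for $t\ge0$. Taking $s_-=s_+$ shows that the median of $G$ exceeds $s_0$, so $f'(0)>0$. Step 1 then places all zeros in $\operatorname{Re}z<0$, as required.

**3. Proof of Equation 16.** Define

$$\Lambda(s)=\frac{\ln\big(W(m)/W(s)\big)}{N-2/3},\qquad J(s)=\frac{|s-m|^3}{P(s)} .$$

Then $\Lambda'=(s-m)/P$. Both $\Lambda$ and $J$ increase from $0$ to $\infty$, with nonzero derivative, as $s$ moves from $m$ toward either endpoint.

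Put $V=m(1-m)$, $\kappa=1-2m>0$ and $x=1/|s-m|$. In what follows the upper sign refers to $s>m$ and the lower sign to $s<m$. From $P=V+\kappa(s-m)-(s-m)^2$ and $|d\Lambda/dx|=J$ we get

$$\frac1J=Vx^3\pm\kappa x^2-x,\qquad \frac{dJ}{d\Lambda}=J\,(3Vx^2\pm2\kappa x-1).$$

The shift $\eta=x\pm\kappa/(3V)$ turns these into

$$\frac1J=V\eta^3-\gamma\eta\pm\delta,\qquad \frac{dJ}{d\Lambda}=J\,(3V\eta^2-\gamma), \tag{17}$$

where

$$\gamma=1+\frac{\kappa^2}{3V},\qquad \delta=\frac{\kappa}{3V}+\frac{2\kappa^3}{27V^2}>0 .$$

We have $\eta>0$ on both sides, since $x>1/m>\kappa/(3V)$ on the left.

Compare a left point and a right point with the same $J$. By Equation 17, the cubic $V\eta^3-\gamma\eta$ is positive at the left point, and larger there than at the right point. For $\eta>0$ this cubic keeps increasing once it is positive. So $\eta$ is larger on the left, and hence so is $dJ/d\Lambda$. Integrating $d\Lambda/dJ$ from $J=0$ shows that $\Lambda$ is larger on the right at equal $J$. Equivalently, *at equal values of $W$, the function $J$ is smaller on the right.*

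Direct differentiation gives

$$\Big|\frac{dG}{dW}\Big|=\frac{J^{-1/3}}{N-2/3},$$

which is therefore larger on the right at equal $W$. Integrating from $W=0$ gives $G(m)<\frac12$, and also

$$1-G(s_2)>G(s_1)\qquad\text{whenever }0<s_1<m<s_2<1\text{ and }W(s_1)=W(s_2). \tag{18}$$

Such a pair also satisfies $s_1+s_2>2m$. Indeed, for $0<d<m$ we have $P(m+d)>P(m-d)$, and hence $\Lambda(m+d)<\Lambda(m-d)$.

Finally, take $s_\pm\in(0,1)$ as in Equation 16. Since $G(m)<\frac12\le G(s_+)$, we have $s_+>m$. If $s_-\ge m$, both conclusions are immediate. If $s_-<m$, apply Equation 18 with $s_1=s_-$. It gives $s_+>s_2$, and so $W(s_+)<W(s_-)$ and $s_-+s_+>2m$. This completes the proof.
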